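# Nearly Optimal Memory Lower Bounds for Learning One-Layer Neural Networks using SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that learning a one-layer network with $m$ hidden units from Gaussian inputs in $\mathbb R^n$ takes $\tilde\Theta(mn^2)$ bits of memory, about $n$ times the number of its parameters. The labels are the softmax of a bias-free ReLU network with Bayes error at most 1%. A learner that makes $p$ passes over $N$ examples with $S$ bits has error at least 49% unless $pS\ge mn^2/\operatorname{polylog}N$. This holds for every width between $\operatorname{polylog}N$ and $N$, and for $N$ as large as $\exp(n^{\Omega(1)})$. It gives an unconditional lower bound for stochastic gradient descent with any architecture, loss and initialization. We obtain similar bounds for sigmoid networks and for noisy regression. The construction spreads a strong signal over many weak waves, each of which can be erased without a small-memory learner noticing.

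## 1 Introduction

Goel, Gollakota, Jin, Karmalkar and Klivans [GGJKK20] proved that learning the softmax of a one-layer network under the Gaussian has statistical query (SQ) complexity $n^{\Omega(\log m)}$. The construction of [DKKZ20] raises this to $n^{\Omega(m)}$. These bounds apply to gradient descent with adversarially perturbed population gradients. They do not apply to stochastic gradient descent (SGD), which sees individual examples.

Goel et al. identify an obstacle to closing this gap. SGD on a suitable polynomial-size network can simulate any efficient learner [AS20], so a lower bound against all such networks would imply $\mathsf P\ne\mathsf{NP}$. This leaves a quantitative question: up to what size of trained network can SGD be proved to fail?

**Our Results.** We prove that SGD fails unless the trained network is nearly $n$ times larger than the target. We also show that no argument based on memory alone can go further. Our setting is the classification model of [GGJKK20]: Gaussian inputs, ReLU units with unit-norm weights and no biases, and a softmax output.

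**Bounded Memory.** Between two examples, SGD retains only its parameters and optimizer state. We therefore consider all learners that retain $S$ bits between examples and read the data $p$ times in the same order. Their computation is otherwise unrestricted.

**Theorem 1.1 (informal).** *Let $N\ge m$ and $m,n\ge\operatorname{polylog}N$. Labels $y\in\{\pm1\}$ satisfy $\mathbb E[y\mid x]=\tanh g(x)$, where $g$ is a bias-free ReLU network of width $m$ with Bayes error at most $0.01$. Achieving error below $0.49$ from $N$ examples requires $pS=\Omega(mn^2/\log^8N)$. Conversely, one pass, $\tilde O(mn)$ examples and $\tilde O(mn^2)$ bits suffice.*

For example, take $m=n$, so that the target has about $n^2$ parameters. Train any network with $n^{3-c}$ parameters of $O(\log n)$ bits each, for $n^{c/2}$ epochs. Then $\exp(n^{\Omega(c)})$ examples are needed to beat error $0.49$.

Theorem 1.1 has a counterpart for sigmoid networks with biases. For square loss we obtain the following.

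**Theorem 1.2 (informal).** *Let $y=g(x)+\mathcal N(0,\sigma^2)$, where $g$ is a ReLU or sigmoid network of width $m$ with biases, normalized to have mean square about $1$. Let $\operatorname{polylog}(N)/m\le\sigma^2\le1$. Predicting noticeably better than the zero function requires $pS=\Omega(\sigma^2mn^2/\log^7N)$.*

**Our Techniques.** A target with few relevant directions, such as those of [GGJKK20, DKKZ20], cannot give these bounds at constant signal strength, because it can be learned by storing few examples. We instead sum $L=\tilde\Theta(m)$ periodic waves in independent directions, each of amplitude $\epsilon\approx L^{-1/2}$. Together they almost determine the label. Each one alone is weak compared with the randomness of the softmax. We show that detecting one wave requires $pS=\tilde\Omega(n^2/\epsilon^2)$, even when the others are known. A hybrid argument then erases them all.

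For a single wave, we expand the likelihood ratio of the learner's states according to the number of examples in each term. The low-degree terms decay geometrically for *any* short summary of the data. The reason is that data sets with the same summary can have only a few approximate linear relations between their inputs. We control the remaining terms by induction over dyadic blocks of the stream.

Waves normally need biases. We use an input coordinate in place of the bias, which fails when that coordinate is very small. A few additional units saturate the softmax on those inputs and hide the failure.

**SGD and Its Variants.** The model includes minibatch and full-batch gradient descent, momentum and Adam, all with finite-precision state. It does not include reshuffling between epochs. Our proof uses the randomness in the labels, and we do not obtain the bound $mn^2$ for noiseless regression.

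**Related Work.** Barzilai and Shamir [BS26] analyze vanilla SGD directly, including on periodic targets. Their results require conditions on the initialization, the step size, and the loss or its gradients. Some allow wider trained networks than ours, so the results are incomparable. Under lattice assumptions, one-layer networks with biases and label noise are hard for all efficient learners [LZZ24]. Our bounds need no assumption.

Superlinear memory lower bounds against exponentially many examples began with Raz's theorem on parities [Raz16]. It was extended to general classes [GRT18], noisy labels [GKLR21] and constantly many passes [LTWY23]. Recent preprints obtain order $n^2/\epsilon^2$ for noisy parity in one pass [P1], and order $n^2/p$ for parity in $p$ passes [P2]. Our Theorem 4.2 is a Gaussian counterpart with both dependences, up to logarithms.

Memory bounds for Gaussian problems appear in [SSV19, DH22, P3]. With one hidden direction and constant signal and accuracy, such bounds cannot exceed $\tilde O(n^2)$. For $m\ge n$ this is no more than the size of our target, up to logarithms. We know of no published bound of order $mn^2$ for one-layer networks.

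Several ingredients are borrowed. Periodic hard instances come from [SVWX17, Sha18], and our single-wave problem is a relative of continuous LWE [BRST21]. Degree in the examples is studied in [BBHLS21]. Cutting a branching program where the degree crosses a threshold is an idea from [FK18].

**Positive Results.** Our matching upper bound stores a training set and searches exhaustively. It shows that the memory bound is tight for polylogarithmically many passes. It does not show that SGD succeeds at that size.

## 2 Preliminaries

We write $u\circ v$ for the element-wise product and $\|Y\|_K=(\mathbb E|Y|^K)^{1/K}$ for a random variable $Y$. Distances between distributions are in total variation.

**Definition 2.1 (Streaming learner).** A deterministic $(p,S)$-program, where $p,S\ge1$, has at most $2^S$ states and a fixed initial state. It reads a list of examples $p$ times in order. At each step the new state is a measurable function of the old state, the current example, its position and the pass number. The final state determines the output, which for a learner is an arbitrary hypothesis. A randomized program is a distribution over deterministic ones.

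**Remark 2.2 (Preprocessing is free).** A program can apply a randomized map to each example, consistently across passes, without extra memory. The random seeds for all positions are part of the choice of deterministic program.

**Definition 2.3 (Networks).** The class $\mathcal C(n,m)$ consists of the functions $g(x)=\sum_{i=1}^ma_i\operatorname{ReLU}(w_i\cdot x)$ with $\|w_i\|=1$ and $\sum_i|a_i|\le m^2$. An example has $x\sim\mathcal N(0,I_n)$ and $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=\tanh g(x)$. The Bayes error is $\operatorname{opt}(g)=\mathbb P[y\ne\operatorname{sign}g(x)]$.

Equivalently, $y=\operatorname{sign}(g(x)+\zeta)$, where $\zeta$ is independent with density $\frac12\operatorname{sech}^2$. The logarithm of this density is $2$-Lipschitz.

**Definition 2.4 (Wave and blank streams).** Fix a $1$-Lipschitz, $2$-periodic function $\phi$, a distribution of scales $h\in(0,R]$, and a noise density whose logarithm is $\kappa$-Lipschitz. The *wave stream* first draws $w_1,\dots,w_L\sim\mathcal N(0,I_d/d)$ independently. Each example $(h,x,y)$ then has fresh independent $h$, $x\sim\mathcal N(0,I_d)$ and noise $\zeta$, with
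$$y=\alpha h\sum_{l=1}^L\phi(\lambda\, w_l\cdot x/h)+\zeta .$$
In the *blank stream*, every argument of $\phi$ is replaced by a fresh uniform point of $[0,2]$.

## 3 Hard Family of Neural Networks

Let $\operatorname{tri}(s)=\operatorname{dist}(s,2\mathbb Z)-\frac12$. For even $J$, put
$$\operatorname{wave}(s,h)=\sum_{k=-J}^J(-1)^k|s-kh|-(J+\tfrac12)|h|.$$
Its value at $s=0$ is $-|h|/2$, and its slopes in $s$ alternate between $1$ and $-1$. Hence, for $h\ne0$,
$$\operatorname{wave}(s,h)=\begin{cases}|h|\operatorname{tri}(s/|h|)&|s|\le J|h|,\\ |s|-(J+\frac12)|h|&\text{otherwise.}\end{cases}\tag{1}$$
In particular, $\operatorname{wave}(s,h)\ge-|h|/2$.

Fix $\eta\in(0,\frac12)$. Implied constants in this section may depend on $\eta$. We assume that
$$N\ge m\ge2,\qquad \min(m,n)\ge C\log^4N\tag{2}$$
for a large $C=C(\eta)$. Let $T=2^H$ be the least power of two exceeding $N$. Let $C_0$ be the constant of Theorem 4.2, and let $C_1$ be a large absolute constant. Set
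$$\gamma=\eta^2/10,\qquad R=3\sqrt H,\qquad\lambda=C_0R\sqrt H,\qquad h_0=\gamma/(2R).$$
Let $J=O(H^2)$ be the least even integer that is at least $2\lambda R/h_0$, and set
$$L=\lfloor m/(10J)\rfloor,\qquad\alpha=C_1/(\gamma^2\sqrt L).$$
A standard Gaussian exceeds $R$ in absolute value with probability at most $T^{-6}$.

**Definition 3.1 (Hard family).** Split the input as $(x_0,v,x)\in\mathbb R\times\mathbb R^{6H}\times\mathbb R^d$, so that $d\ge n/2$. For independent $w_1,\dots,w_L\sim\mathcal N(0,I_d/d)$, define
$$G=(\alpha L+4H)\sum_{i=1}^{6H}\Big(|v_i|-\frac R\gamma|x_0|\Big)_+,\qquad g=G+\alpha\sum_{l=1}^L\operatorname{wave}(\lambda\,w_l\cdot x,\ x_0).$$

We compare $g$ with the exactly periodic function $\tilde g=\alpha|x_0|\sum_l\operatorname{tri}(\lambda w_l\cdot x/|x_0|)$. The *ideal label* is
$$\tilde y=\begin{cases}\operatorname{sign}(G+\tilde g+\zeta)&h_0\le|x_0|\le R,\\+1&\text{otherwise.}\end{cases}$$
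Let $\mathcal E$ be the event that $\gamma\le|x_0|\le R$ and $\|v\|_\infty\le R$. Then $\mathbb P[\mathcal E]\ge1-\gamma$, and $G=0$ on $\mathcal E$. Also, $\max_l\|w_l\|\le2$ except with probability $Le^{-d/2}\le T^{-6}$.

**Lemma 3.2.**

*(a) If $\max_l\|w_l\|\le2$, then $g\in\mathcal C(n,m)$, and $y=\operatorname{sign}(g+\zeta)$ differs from $\tilde y$ with probability at most $3T^{-3}$.*

*(b) $\mathbb E_w\operatorname{opt}(g)\le3\gamma$.*

*Proof.* (a) We have $|a|=\operatorname{ReLU}(a)+\operatorname{ReLU}(-a)$ and
$$(|a|-|b|)_+=\tfrac12|a+b|+\tfrac12|a-b|-|b|.$$
So $g$ is a bias-free network with at most $2(L(2J+1)+12H+1)\le m$ units. After normalizing the inner weights, the outer weights have total magnitude $O(\sqrt L H^4)\le m^2$.

Except with probability $(L+1)T^{-6}+T^{-3}$, we have $|x_0|\le R$, all $|w_l\cdot x|\le2R$, and $\|v\|_\infty\ge1$. Assume these hold. If $|x_0|\ge h_0$, then (1) gives $g=G+\tilde g$, so $y=\tilde y$. If $|x_0|<h_0$, then $G\ge\alpha L/2+2H$, while the waves contribute at least $-\alpha L/2$. Thus $g\ge2H$, and $y=-1$ has probability at most $e^{-4H}$.

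(b) We have $\operatorname{opt}(g)\le\mathbb P[|g|\le|\zeta|]$. Except with probability $\gamma+O(T^{-2})$ over the weights and input, $\mathcal E$ holds, $g=\tilde g$ and $\|x\|^2\ge d/2$.

Fix an input in $\mathcal E$ with $\|x\|^2\ge d/2$. The variables $\lambda w_l\cdot x/|x_0|$ are independent Gaussians of variance $s^2\ge C_0^2H/2$. Modulo $2$, each has density $1+2\sum_{k\ge1}e^{-\pi^2k^2s^2/2}\cos(\pi k\theta)$ relative to uniform, and so is within $T^{-6}$ of uniform. For independent uniform $U_l\in[0,2]$, the Berry–Esseen theorem gives
$$\mathbb P\Big[\Big|\sum_l\operatorname{tri}(U_l)\Big|\le r\Big]\le C'(1+r)/\sqrt L$$
with $C'$ absolute. Take $r=|\zeta|/(\alpha\gamma)$ and average over $\zeta$. The result is at most $\gamma$ when $C_1$ and $L$ are large. The total is $2\gamma+O(T^{-2})\le3\gamma$. ∎

We can now state the main lower bound. Its proof uses Corollary 4.5 from the next section.

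**Theorem 3.3.** *For every $\eta\in(0,\frac12)$ there is $C$ such that the following holds under (2). There is a distribution over networks $g\in\mathcal C(n,m)$, all with $\operatorname{opt}(g)\le\eta$, on which every $(p,S)$-learner with $N$ examples and*
$$pS\le\frac{mn^2}{C\log^8N}$$
*has expected classification error at least $\frac12-\eta$.*

*Proof.* First draw $g$ as in Definition 3.1. Turn the learner into a $(p,S)$-program on $T$ examples. It trains on the first $N$ examples, and in its last step it accepts if its hypothesis misclassifies example $T$. The acceptance probability is the learner's expected error. By Lemma 3.2(a), using ideal labels changes this probability by $O(T^{-2})$.

Consider the wave stream with $\phi=\operatorname{tri}$, the softmax noise ($\kappa=2$), and $h$ distributed as $\min(|x_0|,R)$. It yields ideally labeled examples: sample $x_0$ given $h$, sample $v$, and apply the definition of $\tilde y$. This is free by Remark 2.2.

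Here $\epsilon=2\kappa\alpha R$ satisfies $\epsilon^2=O(H^3/m)$, so Corollary 4.5 applies when $C$ is large. Switching to the blank stream therefore changes the acceptance probability by at most $LT^{-3}\le T^{-2}$.

In the blank stream, if the test input lies in $\mathcal E$, its label is a uniform sign given that input and all the training data. The program then accepts with probability at least $(1-\gamma)/2$. So the original expected error is at least $\frac12-\gamma$.

Finally, condition on $\max_l\|w_l\|\le2$ and $\operatorname{opt}(g)\le\eta$. By Lemma 3.2(b) and Markov's inequality, this removes probability at most $\eta/2$. The expected error remains at least $\frac12-\gamma-\eta/2\ge\frac12-\eta$. ∎

Appendix B treats sigmoids and regression. Appendix C proves the matching upper bound.

## 4 Memory Lower Bounds

**Lower Bounds for One Wave.** We begin with a problem whose likelihood ratio is a single cosine.

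**Definition 4.1 (Cosine channel).** A cosine channel consists of a random label $\omega\sim\nu$ and three measurable functions of it: an amplitude $\epsilon(\omega)\in[0,1]$, a frequency $\xi(\omega)>0$ and a phase $\varphi(\omega)$. We require
$$\mathbb E_\nu[\epsilon(\omega)\cos(\xi(\omega)s+\varphi(\omega))]=0\quad\text{for all }s\in\mathbb R.$$
The null distribution is $Q=\mathcal N(0,I_d)\times\nu$. The distribution $P_w$ has density $1+u_w$ relative to $Q$, where
$$u_w(x,\omega)=\epsilon(\omega)\cos(\xi(\omega)\,w\cdot x+\varphi(\omega)).$$

**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $T=2^H$ with $H\ge2$. Consider a cosine channel with amplitudes at most $\epsilon$ and frequencies at least $C_0\sqrt H$, and suppose that*
$$d\ge C_0H^3,\qquad C_0\epsilon^2H\le1,\qquad C_0\epsilon^2H^5pS\le d^2.\tag{3}$$
*Then the output distributions of any $(p,S)$-program under $Q^T$ and under $\mathbb E_wP_w^T$, where $w\sim\mathcal N(0,I_d/d)$, are within $T^{-3}$.*

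It suffices to treat deterministic programs. Throughout the proof, $w$ and $Z=(z_1,\dots,z_T)\sim Q^T$ are independent.

For a dyadic interval $I\subseteq[T]$, the *trace* $\Pi_I$ lists the states in which the program enters and leaves $I$ in each pass. It takes at most $2^B$ values, where $B=2pS$. Write $\mathbb E_I=\mathbb E[\,\cdot\mid w,\Pi_I]$. Set
$$K=8H,\qquad A=3\cdot2^{32K^2\epsilon^2(B+1)/d},\qquad\Lambda=4A^2,\qquad j=\lceil\tfrac K2\log_2\Lambda\rceil .$$
Since $Kj\ln(4KT)=O(H^3+\epsilon^2H^5pS/d)$, condition (3) with large $C_0$ gives
$$8K\epsilon^2\le1,\qquad d\ge4K^2,\qquad(4KT)^{Kj}\le e^d.\tag{4}$$

Let $e_k(I)=\sum_{D\subseteq I,\,|D|=k}\prod_{t\in D}u_w(z_t)$. The likelihood ratio of a block, its degree-$k$ part and its low-degree part are
$$Y_I=\mathbb E_I\prod_{t\in I}(1+u_w(z_t)),\qquad Y_{I,k}=\mathbb E_I\,e_k(I),\qquad W_I=\sum_{k=0}^jY_{I,k}.$$
We prove the following estimates in Appendix A. They use nothing about the trace except its length.

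**Lemma 4.3.**

*(a) $\|Y_{I,k}\|_K\le A4^{-k}$ for every $I$ and $0\le k\le j$.*

*(b) $\mathbb E_Z\big|\mathbb E_w\sum_{k=1}^je_k([T])\big|\le3T^{-5}$.*

The streaming structure enters in the next lemma, which shows that the higher degrees are negligible.

**Lemma 4.4.** $\|Y_{[T]}-W_{[T]}\|_1\le8T^{-9}$.

*Proof.* Let $I$ have halves $I_0,I_1$. For a possible trace $\pi$ of a block, let $\mathcal R(\pi)$ be the set of contents of that block which take each listed entry state to the corresponding exit state. By induction along the run, the event $\{\Pi_{I_0}=\pi_0,\Pi_{I_1}=\pi_1\}$ is the intersection of $\{Z_{I_0}\in\mathcal R(\pi_0)\}$, $\{Z_{I_1}\in\mathcal R(\pi_1)\}$ and an event about the examples outside $I$. The analogous statement holds for a single trace.

Thus the halves are independent given both traces, and each has the same law as it has given its own trace alone. The two traces also determine $\Pi_I$. So for bounded $f_0(w,Z_{I_0})$ and $f_1(w,Z_{I_1})$,
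$$\mathbb E_I[f_0f_1]=\mathbb E_I\big[(\mathbb E_{I_0}f_0)(\mathbb E_{I_1}f_1)\big].\tag{5}$$

Define capped likelihood ratios by $M_I=Y_I$ for singletons, and otherwise by
$$M_I=\min\big(\Lambda,\ \mathbb E_I[M_{I_0}M_{I_1}]\big).$$
By (5) and induction, $0\le M_I\le\min(\Lambda,Y_I)$. Let $\Delta_r$ be the largest value of $\|M_I-W_I\|_1$ over intervals of length $2^r$. Then $\Delta_0=0$. Lemma 4.3(a) gives $\|W_I\|_K\le2A=\sqrt\Lambda$.

Fix $I$ of length $2^r$, and abbreviate the subscripts $I_0,I_1$ to $0,1$. There are three sources of error.

*Discarding degrees above $j$.* By (5), Cauchy–Schwarz and Lemma 4.3(a),
$$\|\mathbb E_I[W_0W_1]-W_I\|_1\le A^2\sum_{k>j}(k+1)4^{-k}\le A^22^{-j}\le\Lambda^{1-K/2}.$$

*Replacing the factors.* Write $M_0M_1-W_0W_1=M_0(M_1-W_1)+W_1(M_0-W_0)$. Its absolute value is at most
$$\Lambda|M_1-W_1|+\Lambda|M_0-W_0|+\mathbf 1[|W_1|>\Lambda]\,|W_1|(\Lambda+|W_0|).$$
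The last term is at most $\Lambda^{2-K}(|W_1|^K+|W_1|^{K-1}|W_0|)$. By Hölder's inequality, its expectation is at most $2\Lambda^{2-K/2}$.

*Capping.* For any real $a$, we have $|\min(\Lambda,a)-W_I|\le|a-W_I|+(W_I-\Lambda)_+$. Moreover, $\mathbb E(W_I-\Lambda)_+\le\Lambda^{1-K/2}$.

Together these give $\Delta_r\le2\Lambda\Delta_{r-1}+4\Lambda^{2-K/2}$. Since $K=8H$ and $\Lambda\ge36$,
$$\Delta_H\le4(2\Lambda)^H\Lambda^{2-4H}\le4\cdot2^H\Lambda^{-2H}\le4T^{-9}.$$

At the root, $\mathbb EY=\mathbb EW=1$, because each $u_w$ has mean zero. As $M\le Y$,
$$\|Y-M\|_1=\mathbb E[Y-M]=\mathbb E[W-M]\le\Delta_H.$$
Hence $\|Y-W\|_1\le2\Delta_H$. ∎

*Proof of Theorem 4.2.* The trace $\Pi_{[T]}$ determines the output. Its law under $\mathbb E_wP_w^T$ has density $\mathbb E_wY_{[T]}$ relative to its law under $Q^T$. By Lemmas 4.4 and 4.3(b),
$$\|\mathbb E_wY_{[T]}-1\|_1\le8T^{-9}+3T^{-5}\le T^{-3}.\qquad∎$$

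**Lower Bounds for Sums of Waves.** We now erase the waves one at a time.

**Corollary 4.5.** *In Definition 2.4, suppose that $\lambda\ge C_0R\sqrt H$ and that (3) holds with $\epsilon=2\kappa\alpha R$. Then the outputs of any $(p,S)$-program on $T$ examples from the wave and blank streams are within $LT^{-3}$.*

*Proof.* First let $L=1$, and let $f$ be the noise density. The likelihood ratio of an example relative to the blank stream is $r_{h,y}(\lambda w\cdot x/h)$, where
$$r_{h,y}(\theta)=\frac{f(y-\alpha h\phi(\theta))}{\mathbb E_Uf(y-\alpha h\phi(U))}.$$
This function is $2$-periodic with mean $1$. Its logarithm is $\kappa\alpha R$-Lipschitz, and $\kappa\alpha R\le1$. So it is at most $e$ and is $e\kappa\alpha R$-Lipschitz. Write
$$r_{h,y}(\theta)=1+\sum_{k\ge1}c_k\cos(\pi k\theta+\varphi_k),\qquad c_k\ge0.$$
Parseval's identity gives $\sum_k(\pi kc_k)^2\le2(e\kappa\alpha R)^2$. By Cauchy–Schwarz, $c:=\sum_kc_k\le e\kappa\alpha R/\sqrt3\le\epsilon$.

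Let $\omega=(h,y,k)$, where $(h,y)$ has its blank law and $k$ has conditional probability $c_k/c$. If $c=0$, take $k=1$. Give $\omega$ amplitude $c$, frequency $\pi k\lambda/h$ and phase $\varphi_k$. This is a cosine channel, since $\mathbb E_{h,y}\,r_{h,y}(\lambda s/h)=1$ for every $s$. Forgetting $k$ turns $P_w$ and $Q$ into the wave and blank distributions. Theorem 4.2 proves the case $L=1$.

For general $L$, let the $l$-th hybrid use the true arguments in the first $l$ waves and uniform arguments in the rest. Hybrids $l$ and $l-1$ arise from the two one-wave streams by adding the other $L-1$ terms to each label. The directions $w_1,\dots,w_{l-1}$ and the uniform arguments can be included in the program's randomness. So consecutive hybrids give outputs within $T^{-3}$. ∎

## A Bounding the low-degree terms under the Gaussian

We prove Lemma 4.3. The $K$-th moment of $Y_{I,k}$ is an average over $K$ data sets with the same trace, and its large terms come from approximate linear relations among their inputs. We show that these relations lie near a subspace of small dimension. We then count the sparse vectors near that subspace.

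Put $\delta=1/13$ and $\rho=T^{-6}$. For large $C_0$, every frequency $\xi$ satisfies $e^{-\delta^2\xi^2/16}\le\rho$.

### A.1 Approximate linear relations

Consider a list of $T'\le KT$ examples. Let $X$ be the $d\times T'$ matrix of inputs, let $\xi\in\mathbb R^{T'}$ be the vector of frequencies, and put
$$\mathcal V=\{\xi\circ a:\ a\in\mathbb Z^{T'},\ \|a\|_1\le Kj\}.$$
By (4), $|\mathcal V|\le(2T'+1)^{Kj}\le e^d$. A *chain* is a sequence $v_1,\dots,v_r\in\mathcal V$ such that, for every $s$,
$$\|Xv_s\|<\delta\sqrt d\,\operatorname{dist}\big(v_s,\operatorname{span}(v_1,\dots,v_{s-1})\big).$$
The *defect* $b$ of the list is the greatest length of a chain. The span $V$ of a longest chain has dimension $b$ and satisfies
$$\|Xv\|\ge\delta\sqrt d\,\operatorname{dist}(v,V)\qquad\text{for all }v\in\mathcal V.\tag{6}$$

**Lemma A.1.** *Under $Q^{T'}$, $\mathbb P[b\ge r]\le e^{-dr}$ for every integer $r\ge0$.*

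*Proof.* Condition on the frequencies, which are independent of $X$. Fix a linearly independent sequence $v_1,\dots,v_r$. Given $Xv_1,\dots,Xv_{s-1}$, the vector $Xv_s$ is Gaussian with covariance $\tau^2I_d$, where $\tau$ is the distance in the definition of a chain. Its density is at most $(2\pi\tau^2)^{-d/2}$. A ball of radius $\delta\tau\sqrt d$ has volume at most $(2\pi e\delta^2\tau^2)^{d/2}$. So step $s$ succeeds with conditional probability at most $(\delta\sqrt e)^d\le e^{-2d}$. Take a union bound over at most $e^{dr}$ sequences. ∎

**Lemma A.2.** *For any vector $\xi$ of $T$ frequencies, any subspace $V\subseteq\mathbb R^T$ of dimension at most $b$, and $0<\beta\le1$,*
$$\sum_{a\in\{0,\pm1\}^T}\beta^{\|a\|_1}\exp\Big(-\frac{\delta^2}2\operatorname{dist}(\xi\circ a,V)^2\Big)\le2e^{4\beta b}.$$

*Proof.* We show by induction on the number $q$ of coordinates that the sum is at most $(1+2\beta)^{2b}(1+2\rho)^q$. If $q\le2b$, drop the exponential factors.

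Otherwise, the orthogonal projection onto $V$ has trace at most $b$, so some diagonal entry, say the $t$-th, is at most $\frac12$. Let the subscript $-t$ denote deletion of that coordinate. Completing the square gives
$$\operatorname{dist}(v,V)^2=\operatorname{dist}(v_{-t},V_{-t})^2+c(v_t-\mu)^2,$$
where $c\ge\frac12$ and $\mu$ depends only on $v_{-t}$. At most one of $0,\pm\xi_t$ is at distance less than $\xi_t/2$ from $\mu$. Summing over $a_t$ therefore costs a factor of at most $1+2\rho$. Apply the induction hypothesis to $V_{-t}$. ∎

### A.2 Proof of Lemma 4.3

We use Bonami's inequality [OD14, Theorem 9.21]: a polynomial $F$ of degree at most $k$ in independent uniform signs satisfies $\|F\|_K\le(K-1)^{k/2}\|F\|_2$ for $K\ge2$.

Let $\mathcal A$ be the set of $a\in\{0,\pm1\}^T$ with exactly $k$ nonzero entries, all in $I$. Expanding the cosines gives
$$e_k(I)=\sum_{a\in\mathcal A}c_a(Z)\,e^{\mathrm i\,w\cdot X(\xi\circ a)},\qquad|c_a(Z)|\le(\epsilon/2)^k.\tag{7}$$
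Let $\mathcal G$ be the event that $Z$ has defect zero. By Lemma A.1, it fails with probability at most $e^{-d}$.

**Part (a).** The case $k=0$ is trivial. By (4), the contribution of $\mathcal G^c$ to $Y_{I,k}$ has $K$-norm at most $T^ke^{-d/K}\le4^{-k}$. It remains to bound $Y'=\mathbb E_I[e_k(I)\mathbf 1_{\mathcal G}]$.

*Step 1: data sets with the same trace have small joint defect.* Draw a trace $\pi$, and then draw $Z^1,\dots,Z^K$ independently from $Q^T$ conditioned on $\Pi_I=\pi$. Let $b$ be the defect of their concatenation. If $\pi$ has probability $q_\pi$, Lemma A.1 gives
$$\mathbb P[b\ge r\mid\pi]\le\min(1,q_\pi^{-K}e^{-dr})\le q_\pi^{-1}e^{-dr/K}.$$
Averaging over $\pi$ yields $\mathbb P[b\ge r]\le2^Be^{-dr/K}$. Therefore
$$\mathbb Ee^{db/(2K)}\le2^{B+1}.\tag{8}$$

*Step 2: separating the copies.* Since $K$ is even, integrating the product of $K$ copies of (7) over $w$ gives
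$$\|Y'\|_K^K\le(\epsilon/2)^{Kk}\,\mathbb E\big[\mathbf 1[Z^1,\dots,Z^K\in\mathcal G]\,\Sigma\big],$$
where
$$\Sigma=\sum_{a^1,\dots,a^K\in\mathcal A}\exp\Big(-\frac1{2d}\Big\|\sum_sX^s(\xi^s\circ a^s)\Big\|^2\Big).$$
Fix copies that all lie in $\mathcal G$. Let $V\subseteq\mathbb R^{KT}$ be the subspace in (6) for their concatenation. Let $V_s$ be its projection onto the coordinates of copy $s$, so that $\dim V_s\le b$. Define
$$\psi_s(a)=\exp\Big(-\frac{\delta^2}4\operatorname{dist}(\xi^s\circ a,V_s)^2\Big).$$
Split each term of $\Sigma$ into two equal factors. By (6), one factor is at most $\prod_s\psi_s(a^s)$. Write the other as a characteristic function of $w'\sim\mathcal N(0,I_d/(2d))$. Hölder's inequality gives
$$\Sigma\le\mathbb E_{w'}\prod_sF_s(w')\le\prod_s\|F_s\|_K,\qquad F_s(w')=\sum_{a\in\mathcal A}\psi_s(a)e^{\mathrm i\,w'\cdot X^s(\xi^s\circ a)}.$$
Each $F_s$ is real, because $\psi_s(-a)=\psi_s(a)$.

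*Step 3: bounding one copy.* For a $k$-set $D$, let $\Psi_D$ be the sum of $\psi_s(a)$ over the $a\in\mathcal A$ with support $D$. If $a^1,\dots,a^K$ have supports $D_1,\dots,D_K$, their sum is nonzero on the symmetric difference of these sets. Since $Z^s$ has defect zero, (6) gives
$$\|F_s\|_K^K\le\sum_{D_1,\dots,D_K}\Psi_{D_1}\cdots\Psi_{D_K}\,\rho^{|D_1\triangle\cdots\triangle D_K|}=\mathbb E_\chi\Big(\sum_D\Psi_D\prod_{t\in D}\chi_t\Big)^K.$$
Here the $\chi_t$ are independent signs of mean $\rho$. Their joint density relative to uniform signs is at most $(1+\rho)^T\le2$.

Take $\beta=8K\epsilon^2\le1$. By Cauchy–Schwarz and Lemma A.2,
$$\sum_D\Psi_D^2\le2^k\sum_{a\in\mathcal A}\psi_s(a)^2\le2(2/\beta)^ke^{4\beta b}.$$
Bonami's inequality now gives
$$\|F_s\|_K\le2(2K/\beta)^{k/2}e^{2\beta b}=2(2\epsilon)^{-k}e^{2\beta b}.$$

*Step 4: averaging.* Steps 2 and 3 show that $\|Y'\|_K\le2\cdot4^{-k}(\mathbb Ee^{2K\beta b})^{1/K}$. By (4), $2K\beta\le d/(2K)$. So Jensen's inequality and (8) give
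$$(\mathbb Ee^{2K\beta b})^{1/K}\le2^{4K\beta(B+1)/d}=A/3.$$
Adding the contribution of $\mathcal G^c$, we obtain $\|Y_{I,k}\|_K\le(2A/3+1)4^{-k}\le A4^{-k}$.

**Part (b).** On $\mathcal G$, each exponential in (7) has mean at most $\rho^k$ over $w$, by (6). Hence
$$\Big|\mathbb E_w\sum_{k=1}^je_k([T])\Big|\le(1+\rho)^T-1\le2T^{-5}.$$
By (4), the complement of $\mathcal G$ contributes at most $(2T)^je^{-d}\le e^{-d/2}\le T^{-5}$. ∎

## B Sigmoid networks and regression

In this section, networks may have biases and their inner weights need not be unit vectors. All weights used are polynomially bounded.

**Theorem B.1.**

*(a) Theorem 3.3 holds for sigmoid networks of width $m$.*

*(b) There is an absolute constant $C$ with the following property. Let $N\ge m\ge2$, $0<\sigma\le1$ and $\min(\sigma^2m,n)\ge C\log^3N$. For ReLU and for sigmoid, there is a distribution over width-$m$ networks with $\mathbb E\,g(x)^2=1+O(1/N)$ such that the following holds. Given $N$ examples labeled by $g(x)+\mathcal N(0,\sigma^2)$, every $(p,S)$-learner with $pS\le\sigma^2mn^2/(C\log^7N)$ outputs $\hat g$ with*
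$$\mathbb E(\hat g(x)-g(x))^2\ge1-O(1/N).$$

*Proof.* Use Definition 2.4 with $d=n$, $h=R=1$ and $\lambda=C_0\sqrt H$. Let $J=O(H)$ be the least even integer that is at least $6\lambda\sqrt H+5H$, and let $L=\lfloor m/(10J)\rfloor$.

For ReLU, take $\phi=\operatorname{tri}$ and $\phi_J(s)=\operatorname{wave}(s,1)-(|s|-J)_+$.

For the sigmoid $\operatorname{sig}(s)=1/(1+e^{-s})$, take
$$\phi(s)=\sum_{k\in\mathbb Z}(-1)^k\big(\operatorname{sig}(s-k+\tfrac12)-\operatorname{sig}(s-k-\tfrac12)\big),$$
and let $\phi_J$ keep the terms with $|k|\le J$. Then $|\phi'|\le\int|\operatorname{sig}''|=\frac12$. The function $\phi$ is nonzero: its Fourier coefficient at frequency $\pi$ is $2/\pi$ times the characteristic function of the logistic density at $\pi$, which is $\pi^2/\sinh(\pi^2)$.

In both cases $\phi(s+1)=-\phi(s)$, so $\phi(U)$ is symmetric, with positive variance, for uniform $U$. Also $|\phi_J|\le1$, and $|\phi_J(s)-\phi(s)|=O(T^{-7})$ for $|s|\le6\lambda\sqrt H$. The network
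$$g=\alpha\sum_{l=1}^L\phi_J(\lambda w_l\cdot x)$$
has width at most $m$. For $\alpha=O(L^{-1/2})$, it is within $O(T^{-6})$ of the periodic sum, except with probability $O(T^{-5})$ over the weights and input. In both parts, replacing $g$ by the periodic sum thus changes the law of $T$ examples by $O(T^{-2})$.

(a) Take $\alpha=C_1/(\gamma^2\sqrt L)$, enlarging $C_1$ if necessary. Then $\epsilon^2=O(H/m)$, so Corollary 4.5 applies. The signs of blank labels are uniform. The Berry–Esseen argument of Lemma 3.2(b) gives $\mathbb E\operatorname{opt}(g)\le3\gamma$. The testing and conditioning steps of Theorem 3.3 complete the proof.

(b) Choose $\alpha$ so that $\alpha^2L\operatorname{Var}\phi(U)=1$. As in Lemma 3.2(b), the $L$ arguments are jointly within $O(T^{-5})$ of uniform modulo $2$. Since $g^2=O(L)$, this gives $\mathbb Eg^2=1+O(1/T)$.

Continue the Gaussian log-density along its tangents beyond $\pm3\sigma\sqrt H$, and renormalize. This changes the noise by $O(T^{-6})$ in total variation and gives $\kappa=3\sqrt H/\sigma$. Then $\epsilon^2=O(H^2/(\sigma^2m))$, so Corollary 4.5 applies. Consequently, a program distinguishes the true stream from the blank stream with Gaussian noise with advantage $O(T^{-2})$.

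Let the program accept with probability $\min((\hat g(x)-y)^2,T)/T$ on the test example. In the blank stream, $y$ is independent of $\hat g(x)$, and it has mean zero, variance $1+\sigma^2$ and bounded fourth moment. For $|a|\le\sqrt T/2$,
$$\mathbb E\min((a-y)^2,T)\ge\mathbb E(a-y)^2-4\,\mathbb E\big[y^2\mathbf 1[|y|>\sqrt T/2]\big]\ge1+\sigma^2-O(1/T).$$
For larger $|a|$, the left side is $\Omega(T)$. In the true stream it follows that $\mathbb E(\hat g(x)-y)^2\ge1+\sigma^2-O(1/T)$. Subtract the noise variance $\sigma^2$. ∎

## C A matching upper bound

**Theorem C.1.** *For every $\eta\in(0,\frac12)$, a one-pass learner achieves expected error at most $\operatorname{opt}(g)+\eta$ on every $g\in\mathcal C(n,m)$, using $O(\eta^{-4}mn\log(mn/\eta))$ examples and $O(\eta^{-4}mn^2\log^2(mn/\eta))$ bits.*

*Proof.* Let $\bar x$ be $x$ with its coordinates clipped to $[-q,q]$ and rounded to multiples of $1/q$. Let $\mathcal H$ be the set of width-$m$ bias-free ReLU networks whose weights are multiples of $1/q$ in $[-m^2,m^2]$. The target is $m^2$-Lipschitz. So for a suitable $q=\operatorname{poly}(mn/\eta)$, rounding its weights gives $g'\in\mathcal H$ with $\mathbb E(g'(\bar x)-g(x))^2\le\eta^2/2$. Also $\log|\mathcal H|=O(mn\log q)$.

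Store $O(\eta^{-4}\log|\mathcal H|)$ pairs $(\bar x,y)$, at $O(n\log q)$ bits each. Let $\hat g\in\mathcal H$ minimize the empirical mean of $(\tanh\hat g(\bar x)-y)^2$. This loss lies in $[0,4]$, and $\mathbb E[y\mid x]=\tanh g(x)$. Hoeffding's inequality and a union bound therefore give
$$\mathbb E(\tanh\hat g(\bar x)-\tanh g(x))^2\le\eta^2.$$
The excess classification error of $\operatorname{sign}\hat g(\bar x)$ is at most $\mathbb E|\tanh\hat g(\bar x)-\tanh g(x)|\le\eta$. ∎
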